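# A SHORT PROOF OF THE CORRECTED EXPANSION FOR THE DOUBLE-SMOOTHING BANDWIDTH SELECTOR

Claude

*Autonomous unpublished manuscript*

Heiler and Feng (1998) stated, with the proof omitted, an expansion for the double-smoothing bandwidth of a naive kernel estimator on an equally spaced design. As printed, the statement is false. We give a short proof of a corrected form, for main kernels of order $r\ge2$ and under the original smoothness and moment assumptions. Two additional remainders appear. They can be omitted if the derivative of the main kernel has bounded variation and, when the variance term is subtracted, the errors have four moments. The other corrections concern two constants, the bias remainder and an endpoint term in the variance, which can reduce the claimed root $n$ rate to $n^{-1/3}$.

*Keywords:* Bandwidth choice; double-smoothing; endpoint effect; Peano kernel

## 1. INTRODUCTION AND MOTIVATION

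The accuracy of a kernel regression estimate depends mainly on its bandwidth, and the best bandwidth depends on the unknown bias. *Double-Smoothing* (DS) estimates this bias by smoothing a pilot estimate once more.

The method appears in Müller [10], and its asymptotic theory for a constant pilot bandwidth is due to Härdle, Hall and Marron [6]. Heiler and Feng [7] added two devices from Jones, Marron and Park [9]: the pilot bandwidth may depend on the main one, and a variance term may be left in the criterion. For other modifications see Neumann [11] and Beran, Feng and Heiler [1].

For the proof of their theorem 1, Heiler and Feng refer to the term-by-term analysis in [6] and list three places where it becomes more complicated. That argument, for which we rely on the account in [7], is the closest earlier work. We know of no written proof of the general statement.

The aim of this paper is a short and complete proof. The printed formula has counterexamples, so we prove a corrected one. Two observations keep the argument short.

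* On the scale $\log h$ the limiting criterion is strictly convex. One application of Fubini's theorem then gives the rate and the linearization together. No maximal inequality, high moment bound or second derivative of a random function is needed.
* The two smoothing steps combine into one kernel. All variance constants come from rescaling it, and the two devices of [9] need no separate treatment.

Comparing a minimizer with that of a simpler function follows Pollard [12] and Hjort and Pollard [8]. The martingale treatment of quadratic forms follows Hall [4] and de Jong [2]. A similar loss of the root $n$ rate at a boundary was found for average derivatives by Yu [13].

Section 2 states the theorem and section 3 proves it. Section 4 treats special cases, including the counterexamples. Section 5 concludes.

## 2. THE DS PROCEDURE AND ITS EXPANSION

Let $Y_i=m(x_i)+\varepsilon_i$ with $x_i=(i-0.5)/n$, $1\le i\le n$. The errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. Fix $0<c<d<1$ and write

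$$\langle f_1,f_2\rangle=n^{-1}\sum_{c<x_i<d}f_1(x_i)f_2(x_i),\qquad \|f\|^2=\langle f,f\rangle,\qquad \theta_{kl}=\int_c^d m^{(k)}m^{(l)}.$$

The main kernel $K$ has order $r$ and bandwidth $h$. The pilot kernel $L$ has order $s$ and bandwidth $g$. Put $K_h(x)=h^{-1}K(x/h)$, and similarly for other kernels, and let

$$\kappa_r=\frac{(-1)^r}{r!}\int y^rK(y)\,dy,\qquad \lambda_j=\frac{(-1)^j}{j!}\int y^jL(y)\,dy .$$

The estimator $n^{-1}\sum_jK_h(x-x_j)Y_j$ has mean averaged squared error $M=V+\|b\|^2$, where $b$ is its bias and $V=\sigma^2n^{-2}\sum_j\|K_h(\cdot-x_j)\|^2$. The DS estimate of the bias is $\hat b=n^{-1}\sum_jA_jY_j$, with

$$A_j(x)=n^{-1}\sum_kK_h(x-x_k)L_g(x_k-x_j)-L_g(x-x_j).$$

With $\hat V=\hat\sigma^2V/\sigma^2$ and $\Delta\in\{0,1\}$, the DS criterion is

$$\hat M=\hat V+\|\hat b\|^2-(1-\Delta)\hat\sigma^2n^{-2}\sum_j\|A_j\|^2. \tag{1}$$

The assumptions are those of [7], with A3 slightly weakened.

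* *A1* The kernels have compact support, and $K'$ and $L^{(r+1)}$ are bounded, in the sense that $K$ and $L^{(r)}$ are Lipschitz on the line.
* *A2* $m$ has $r+\max(r,s)$ continuous derivatives on $(0,1)$.
* *A3* $E(\hat\sigma^2-\sigma^2)^2=O(n^{-1})$.
* *A4* $g=Cn^\nu h^\delta$ and $g/h\to\infty$.

As usual we take $r\ge2$ and $\theta_{rr}>0$. The asymptotically optimal bandwidth $h_*$ and the curvature constants of [7] are given by

$$nh_*^{2r+1}=\frac{(d-c)\sigma^2\int K^2}{2r\kappa_r^2\theta_{rr}},\qquad c_1=(2r+1)(d-c)\sigma^2\!\int\! K^2,\qquad c_2=2r(2r+1)\kappa_r^2\theta_{rr}.$$

Consistency conditions are assumed in [7] but not spelled out. We make them explicit: $h_0$ and $\hat h$ minimize $M$ and $\hat M$ over any compact interval $H_n\supset[h_*/2,2h_*]$ on which $nh\to\infty$, $g\to0$ and $g/h\to\infty$ uniformly. Let $g_0=Cn^\nu h_0^\delta$. The claim in [7] is

$$\begin{aligned}\frac{\hat h-h_0}{h_0}={}&\gamma_1(\hat\sigma^2-\sigma^2)+\big(\gamma_2n^{-2}g_0^{-(4r+1)}+\gamma_3n^{-1}\big)^{1/2}Z_n\\&+\gamma_4g_0^s+\gamma_5g_0^{2s}+o(g_0^{2s})+\Delta\gamma_6n^{-1}g_0^{-(2r+1)}(1+o(1)),\end{aligned}\tag{2}$$

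with $Z_n$ asymptotically $N(0,1)$.

The correct variance depends on $m$ at the endpoints. Let $p$ be the largest integer in $\{0,\dots,r\}$ such that $m^{(r+k)}(c)=m^{(r+k)}(d)=0$ for $0\le k<p$. Put

$$\rho(z)=\int L^{(r)}(y)L^{(r)}(y+z)\,dy,\qquad \psi=[2r-(2r+1)\delta]\rho-\delta z\rho'.$$

If $p<r$, also put $\Pi(w)=\int L(y)(w-y)^p\,dy/p!$ and

$$\Lambda(z)=\int_{-\infty}^0\Pi(w)L^{(r)}(w-z)\,dw,\qquad \chi=[2r-(r-p)\delta]\Lambda-\delta z\Lambda'.$$

In the generic case $p=0$, simply $\Lambda(z)=L^{(r-1)}(-z)$.

**THEOREM 1** *Assume A1–A4, with $r\ge2$, $\theta_{rr}>0$ and $H_n$ as above. Then*

$$\begin{aligned}\frac{\hat h-h_0}{h_0}={}&\gamma_1(\hat\sigma^2-\sigma^2)+\big(\gamma_2n^{-2}g_0^{-(4r+1)}+\Gamma_nn^{-1}\big)^{1/2}Z_n+\beta_n\\&+(\Delta\gamma_6+o_p(1))\,n^{-1}g_0^{-(2r+1)}+O_p(h_0^{r/2}).\end{aligned}\tag{3}$$

*Here $Z_n$ is asymptotically $N(0,1)$, and $\beta_n=\gamma_4g_0^s+o(g_0^s)$ is nonrandom. Further, $\Gamma_n=\gamma_3$ if $p=r$, and $\Gamma_n=\gamma_3^*g_0^{2p-2r+1}$ if $p<r$. Moreover:*

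*(a) If $K'$ has bounded variation, the last term of (3) can be omitted.*

*(b) If $\Delta=0$ and $E\varepsilon_1^4<\infty$, the $o_p(1)$ in (3) can be omitted.*

*(c) If $\delta=-2r/s$, both kernels are symmetric and $m^{(r+s+2)}$ is continuous, then $\beta_n=\gamma_5g_0^{2s}+\gamma_7g_0^{s+2}+o(g_0^{s+2})$.*

*The constants are*

$$\begin{aligned}
\gamma_1&=c_1^{-1}(d-c)\textstyle\int K^2,\\
\gamma_2&=2c_2^{-2}(d-c)\kappa_r^4\sigma^4\textstyle\int\psi^2,\\
\gamma_3&=16c_2^{-2}r^2\kappa_r^4\sigma^2\theta_{2r,2r},\\
\gamma_3^*&=4c_2^{-2}\kappa_r^4\sigma^2\,[m^{(r+p)}(c)^2+m^{(r+p)}(d)^2]\textstyle\int\chi^2,\\
\gamma_4&=-2c_2^{-1}(2r+s\delta)\kappa_r^2\lambda_s\theta_{r,r+s},\\
\gamma_5&=-2c_2^{-1}(r+s\delta)\kappa_r^2\lambda_s^2\theta_{r+s,r+s},\\
\gamma_6&=-c_2^{-1}(d-c)[2r-(2r+1)\delta]\sigma^2\kappa_r^2\textstyle\int(L^{(r)})^2,\\
\gamma_7&=-2c_2^{-1}[2r+(s+2)\delta]\kappa_r^2\lambda_{s+2}\theta_{r,r+s+2}.
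\end{aligned}$$

The constants $\gamma_1,\gamma_3,\gamma_4,\gamma_5$ agree with [7]. The printed $\gamma_2$ lacks the factor 2 and the term $\delta z\rho'$. The printed $\gamma_6$ has the opposite sign, although case 4 of [7] uses the sign given here.

The condition in (a) holds for the Epanechnikov, quartic and triweight kernels. The moment condition in (b) already follows from A3 for the estimator of [3], which is the one used in [7], since that estimator is a positive multiple of a sum of squared second differences.

The variance constants in (3) are positive. Integration by parts gives $\Lambda(z)=\sum_{k\le p}(-1)^k\Pi^{(k)}(0)L^{(r-1-k)}(-z)$ with $\Pi^{(p)}=1$. Thus $\Lambda$ has compact support and a nonzero Fourier transform. A nonzero, compactly supported $C^1$ function cannot solve $af=\delta zf'$ unless $a=\delta=0$, so $\psi\not\equiv0$ and $\chi\not\equiv0$. Finally, $p=r$ and $\theta_{2r,2r}=0$ would force $\theta_{rr}=0$.

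## 3. PROOF OF THEOREM 1

We begin with two general lemmas. A dot denotes differentiation in $t$, and $J=[-T,T]$.

**LEMMA 1** *Let $F_n\to F$ in $C^2(J)$ be nonrandom, with $\ddot F>0$ and $\dot F(0)=0$, and let $t_n$ minimize $F_n$. Let $R_n$ be random absolutely continuous functions such that, for some $0<a_n\to0$,*

$$\sup_tE|\dot R_n(t)|=O(a_n),\qquad E|\dot R_n(t)-\dot R_n(t')|=o(a_n)\quad\text{as } n\to\infty,\ t,t'\to0 .$$

*Suppose that, with probability tending to one, $\hat t$ minimizes a function equal to $F_n+R_n+O_p(\zeta_n^2)$ uniformly, over a subinterval of $J$ containing a fixed neighbourhood of $0$. Then*

$$\hat t=t_n-\dot R_n(t_n)/\ddot F(0)+o_p(a_n)+O_p(\zeta_n).$$

*Proof* We have $t_n\to0$, and eventually $\ddot F_n\ge2\mu$ for some $\mu>0$. Put

$$W_n=\int_J\frac{|\dot R_n(t)-\dot R_n(t_n)|}{(t-t_n)^2+a_n^2}\,dt .$$

Fubini's theorem, the substitution $t=t_n+a_ny$ and dominated convergence give $EW_n\to0$. For every $t\in J$,

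$$|R_n(t)-R_n(t_n)-(t-t_n)\dot R_n(t_n)|\le W_n[(t-t_n)^2+a_n^2]. \tag{4}$$

The convex function $F_n(t)+t\dot R_n(t_n)$ has its minimum at $\tilde t=t_n-\dot R_n(t_n)/(\ddot F(0)+o_p(1))=t_n+O_p(a_n)$. Comparing the values at $\hat t$ and $\tilde t$ and using (4), we get

$$\begin{aligned}\mu(\hat t-\tilde t)^2&\le W_n[(\hat t-t_n)^2+(\tilde t-t_n)^2+2a_n^2]+O_p(\zeta_n^2)\\&\le2W_n(\hat t-\tilde t)^2+o_p(a_n^2)+O_p(\zeta_n^2).\end{aligned}$$

Since $W_n=o_p(1)$, the lemma follows. ∎

**LEMMA 2** *Let $X_n=\sum_j\alpha_j\varepsilon_j+\sum_{j\ne k}\alpha_{jk}\varepsilon_j\varepsilon_k$, with nonrandom coefficients depending on $n$ and $\alpha_{jk}=\alpha_{kj}$. If $EX_n^2\to1$ and $\max_j(|\alpha_j|+\sum_k|\alpha_{jk}|)\to0$, then $X_n$ is asymptotically $N(0,1)$.*

*Proof* We use the martingale central limit theorem ([5], Corollary 3.1, with constant limiting variance). It implies that the row sums of a martingale difference array tend to $N(0,1)$ if the summed conditional variances tend to 1 in probability and the summed fourth moments tend to 0.

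Approximate $\varepsilon_j$ in $L^2$ by a bounded function of $\varepsilon_j$ with the same mean and variance. By orthogonality of the terms, $X_n$ changes arbitrarily little in $L^2$, uniformly in $n$. So we may assume bounded errors.

Write $X_n=\sum_j\varepsilon_jU_j$, where $U=\alpha+B\varepsilon$ and $B_{jk}=2\alpha_{jk}1_{k<j}$. The absolute row and column sums of $B$ tend to zero uniformly, hence so does its operator norm. Both $|\alpha|^2$ and $\operatorname{tr}B^TB$ are bounded, so

$$\operatorname{var}\sum_jU_j^2=O\big(|B^T\alpha|^2+\operatorname{tr}[(B^TB)^2]\big)\to0 .$$

Thus $\sigma^2\sum_jU_j^2\to1$ in probability. Also $\sum_jE(\varepsilon_jU_j)^4=O(\sum_j(EU_j^2)^2)\to0$. ∎

### Step 1. One kernel

Put $g_*=Cn^\nu h_*^\delta$ and $h=h_*e^t$, so that $g=g_*e^{\delta t}$. Then

$$\eta:=h_*/g_*\to0,\qquad \omega:=n^{-1}g_*^{-(2r+1)}\asymp\eta^{2r+1}\to0 .$$

Unless stated otherwise, $O$-terms are uniform in $t\in J$. The constant $T$ is chosen in step 3.

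Taylor's formula in Peano's form reads

$$K_h*f-f=h^rP_h*f^{(r)},\qquad P(y)=\frac{\int(y-x)_+^{r-1}K(x)\,dx-y_+^{r-1}}{(r-1)!}. \tag{5}$$

Here $P$ is Lipschitz, has compact support and has integral $\kappa_r$. Put $G=e^{rt}P_h*L_g$, so that $K_h*L_g-L_g=h_*^rG^{(r)}$, and define

$$u^0=e^{rt}P_h*m^{(r)},\qquad u=G*m^{(r)}=L_g*u^0,\qquad v=n^{-1}\sum_jG^{(r)}(\cdot-x_j)\varepsilon_j .$$

The rescaled kernel $\Phi(z)=g_*G(g_*z)$ satisfies, for $0\le k\le r$,

$$\Phi^{(k)}(z)=e^{(r-(k+1)\delta)t}\int P(y)\,L^{(k)}\big(e^{-\delta t}(z-\eta e^ty)\big)\,dy .$$

Setting $\eta=0$ gives $\Phi_0(z)=\kappa_re^{(r-\delta)t}L(e^{-\delta t}z)$.

By A1 we may differentiate in $t$ under the integral. Hence $\Phi^{(k)}$ and $\dot\Phi^{(k)}$ are bounded and supported in a fixed interval $[-z_0,z_0]$. They are sums of convolutions of bounded functions with $P_{\eta e^t}$ or $(yP)_{\eta e^t}$, so their Lipschitz constants are $O(1/\eta)$. Since translation and dilation are continuous in $L^2$,

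$$(\Phi^{(k)},\dot\Phi^{(k)})\to(\Phi_0^{(k)},\dot\Phi_0^{(k)})\big|_{t=0}\quad\text{in }L^2\text{ as }n\to\infty,\ t\to0. \tag{6}$$

The bounds on $\Phi^{(r)}$ and $\dot\Phi^{(r)}$ give $E\|v\|^2+E\|\dot v\|^2=O(\omega)$. Therefore $\sup_J\|v\|\le\|v\|_{t=0}+\int_J\|\dot v\|\,dt=o_p(1)$.

### Step 2. From sums to integrals

For compactly supported $f$, a Riemann sum of mesh $1/N$ differs from $\int f$ by at most $\mathrm{TV}(f)/N$, where TV is total variation. For Lipschitz $f$ the error is also at most $\mathrm{TV}(f')/N^2$.

Put $\xi=(nh_*)^{-1}$ in general and $\xi=(nh_*)^{-2}$ under (a), and let $\zeta^2=\xi/h_*^r$. Then $\zeta\asymp h_*^{r/2}$ in general, and $\zeta\asymp h_*^{3r/2}=o(n^{-1/2})$ under (a).

Take $N=nh$, and let $f(y)$ be $K(y)^2$, $K(y)m(x_i-hy)$ and $K(y)L_g(x_i-x_j-hy)$ in turn. For $c<x_i<d$ this gives

$$\begin{gathered}V=h_*^{2r}[\sigma^2D_ne^{-t}+O(\xi)],\qquad b(x_i)=h_*^ru^0(x_i)+O(\xi),\\ A_j(x_i)=h_*^rG^{(r)}(x_i-x_j)+O(\xi/g_*),\end{gathered}\tag{7}$$

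where $D_n=\|1\|^2\int K^2/(nh_*^{2r+1})\to2r\kappa_r^2\theta_{rr}/\sigma^2=c_2\gamma_1$. The last error in (7) vanishes unless $|x_i-x_j|=O(g_*)$. Because $L''$ is bounded, we also have

$$n^{-1}\sum_j(K_h*L_g-L_g)(x_i-x_j)\,m(x_j)=h_*^ru(x_i)+O((ng_*)^{-2}).$$

So $|\hat b-h_*^r(u+v)|$ is at most $O(\xi)$ times a moving average of $1+|\varepsilon_j|$ that does not depend on $t$. Its norm is therefore $O_p(\xi)$.

Define

$$\ell(y)=\langle u,G^{(r)}(\cdot-y)\rangle,\qquad q_{jk}=n^{-2}\langle G^{(r)}(\cdot-x_j),G^{(r)}(\cdot-x_k)\rangle .$$

By (7) and $\sum_jq_{jj}=O(\omega)$, we have $n^{-2}\sum_j\|A_j\|^2=h_*^{2r}[\sum_jq_{jj}+O(\zeta^2)]$. Expanding $\|u+v\|^2$ now yields, uniformly on $J$,

$$h_*^{-2r}M=F_n^0+O(\zeta^2),\qquad h_*^{-2r}\hat M=F_n+R+O_p(\zeta^2), \tag{8}$$

where

$$\begin{aligned}
F_n^0&=\sigma^2D_ne^{-t}+\|u^0\|^2,\qquad F_n=\sigma^2D_ne^{-t}+\|u\|^2,\\
R&=(\hat\sigma^2-\sigma^2)D_ne^{-t}+S+\sum_jq_{jj}[\varepsilon_j^2-(1-\Delta)\hat\sigma^2],\\
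S&=2n^{-1}\sum_j\ell(x_j)\varepsilon_j+\sum_{j\ne k}q_{jk}\varepsilon_j\varepsilon_k .
\end{aligned}$$

We have $u(x)=e^{rt}\iint P(y)L(z)m^{(r)}(x-hy-gz)\,dy\,dz$, similarly for $u^0$, and $m^{(r)}\in C^2$. Hence $F_n$ and $F_n^0$ both converge in $C^2(J)$ to

$$F(t)=\kappa_r^2\theta_{rr}(2re^{-t}+e^{2rt}).$$

This function has $\ddot F>0$, $\dot F(0)=0$ and $\ddot F(0)=c_2$. Let $t_n$ and $t_n^0$ minimize $F_n$ and $F_n^0$.

### Step 3. The minimizers lie in $J$

In this step all estimates are uniform on $H_n$. We have $V\asymp(nh)^{-1}$. Since $A_j=O(1/g)$ on a window of length $O(g)$ and vanishes elsewhere, the subtracted term in (1) is $O(\hat\sigma^2/(ng))=o(\hat V)$.

Choose $\varphi\in C_c^\infty(c,d)$ with $\int\varphi m^{(r)}\ne0$. For $h\ge h_*$ the Riemann sum error $O(1/(nh))$ is $o(h^r)$. So (5) and integration by parts give

$$\langle A_j,\varphi\rangle=(-h)^r[\kappa_r\varphi^{(r)}(x_j)+o(1)].$$

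The left side vanishes for $x_j$ outside a compact subset of $(0,1)$. By the law of large numbers, $\langle\hat b,\varphi\rangle=h^r[\kappa_r\int\varphi m^{(r)}+o_p(1)]$.

Use $\hat V$ for $t\le0$, and $\|\hat b\|\ge|\langle\hat b,\varphi\rangle|/\|\varphi\|$ for $t\ge0$. For some $\mu>0$ we obtain $\hat M\ge\mu h_*^{2r}e^{|t|}$ on $H_n$, with probability tending to one. The same bound holds for $M$, because $b=h^r[\kappa_rm^{(r)}+o(1)]$ for $h\ge h_*$. At $t=0$ both criteria equal $h_*^{2r}[F(0)+o_p(1)]$. It suffices to choose $T\ge1$ with $\mu e^T>F(0)$.

### Step 4. The random part

From now on, $o$-terms refer to $n\to\infty$, $t\to0$ and are uniform in the other variables. Call $y$ *interior* if $c+z_0g_*<y<d-z_0g_*$. Both $\ell(x_j)$ and $q_{jk}$ vanish if $x_j$ is farther than $z_0g_*$ from $[c,d]$.

*Quadratic coefficients.* By definition,

$$q_{jk}=\frac\omega n\cdot\frac1{ng_*}\sum_{c<x_i<d}\Phi^{(r)}\Big(\frac{x_i-x_j}{g_*}\Big)\Phi^{(r)}\Big(\frac{x_i-x_k}{g_*}\Big).$$

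So $\dot q_{jk}=O(\omega/n)$, and $\dot q_{jk}=0$ if $|x_j-x_k|>2z_0g_*$. For interior $x_j$, the Riemann sum is $\int\Phi^{(r)}(y)\Phi^{(r)}(y+z)\,dy$ with $z=(x_j-x_k)/g_*$, up to an error whose $t$-derivative is $O(1/(nh_*))$. With $\Phi_0$ in place of $\Phi$, this integral equals $\kappa_r^2e^{(2r-(2r+1)\delta)t}\rho(e^{-\delta t}z)$. By (6) and the Cauchy–Schwarz inequality,

$$\dot q_{jk}=\frac\omega n\Big[\kappa_r^2\,\psi\Big(\frac{x_j-x_k}{g_*}\Big)+o(1)\Big]\qquad(x_j\text{ interior}). \tag{9}$$

*Linear coefficients.* The $t$-derivative of $u(x)G^{(r)}(x-y)1_{(c,d)}(x)$ has total variation $O(g_*^{-r}/h_*)$ in $x$. Since $nh_*g_*^r\to\infty$, replacing $\ell(y)$ by $\int_c^du(x)G^{(r)}(x-y)\,dx$ changes $\dot\ell$ by $o(1)$, uniformly on $J$.

For interior $y$, integration by parts turns this integral into

$$(-1)^r\iint\Phi(w)\Phi(w')\,m^{(2r)}(y+g_*(w-w'))\,dw\,dw'.$$

Hence $\dot\ell=O(1)$ there. As $\int\Phi=\kappa_re^{rt}$,

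$$\dot\ell(y)=2r(-1)^r\kappa_r^2m^{(2r)}(y)+o(1)\qquad(y\text{ interior}). \tag{10}$$

For $y=d+g_*z$ with $|z|\le z_0$, the integral is

$$g_*^{-r}\int_{-\infty}^0\Big[\int\Phi(w')\,m^{(r)}(d+g_*(w-w'))\,dw'\Big]\Phi^{(r)}(w-z)\,dw .$$

By the definition of $p$, $m^{(r)}(d+g_*x)=g_*^p[m^{(r+p)}(d)x^p/p!+o(1)]$ for bounded $x$. So $\dot\ell=O(g_*^{p-r})$ near $d$, and likewise near $c$.

Let $p<r$. With $\Phi_0$ in place of $\Phi$ and $(w-w')^p/p!$ in place of the factor $m^{(r)}$, the double integral equals $\kappa_r^2e^{(2r-(r-p)\delta)t}\Lambda(e^{-\delta t}z)$. By (6),

$$\dot\ell(d+g_*z)=g_*^{p-r}[\kappa_r^2m^{(r+p)}(d)\chi(z)+o(1)]. \tag{11}$$

At $c$ the outer integral runs over $w>0$. This only changes the sign, because $L^{(r)}$ is orthogonal to polynomials of degree $p<r$.

*The term $S$.* Let $\tau$ be the coefficient of $Z_n$ in (3), with $g_*$ in place of $g_0$. Then $\tau\to0$ and $n^{-1/2}=O(\tau)$. By orthogonality,

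$$E\dot S^2=4\sigma^2n^{-2}\sum_j\dot\ell(x_j)^2+2\sigma^4\sum_{j\ne k}\dot q_{jk}^2 ,$$

which is $O(\tau^2)$ on $J$ by the bounds above.

By (9), the second term is $c_2^2\gamma_2\omega^2g_*(1+o(1))$, since the non-interior $x_j$ contribute a fraction $O(g_*)$. If $p=r$, the first term is $c_2^2\gamma_3n^{-1}(1+o(1))$ by (10), the endpoints contributing $O(g_*/n)$. If $p<r$, it is $c_2^2\gamma_3^*n^{-1}g_*^{2p-2r+1}(1+o(1))$ by (11), the interior contributing $O(1/n)$.

Thus $E\dot S^2=c_2^2\tau^2(1+o(1))$. The leading terms in (9)–(11) do not depend on $t$, so the same computation gives $E[\dot S(t)-\dot S(t')]^2=o(\tau^2)$ as $t,t'\to0$. Finally,

$$\max_jn^{-1}|\dot\ell(x_j)|=O(\tau(ng_*)^{-1/2}),\qquad \max_j\sum_k|\dot q_{jk}|=O(\omega g_*)=O(\tau g_*^{1/2}).$$

By lemma 2, $Z_n=-\dot S(t_n)/(c_2\tau)$ is asymptotically $N(0,1)$.

*The diagonal.* The derivative of the last term of $R$ is

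$$\Delta\sigma^2\sum_j\dot q_{jj}+\sum_j\dot q_{jj}(\varepsilon_j^2-\sigma^2)-(1-\Delta)(\hat\sigma^2-\sigma^2)\sum_j\dot q_{jj}.$$

The first part is $O(\Delta\omega)$ on $J$ and equals $-\Delta c_2\omega[\gamma_6+o(1)]$ by (9). The third has mean absolute value $O(\omega n^{-1/2})=o(\tau)$ by A3. The same holds for the second if $E\varepsilon_1^4<\infty$. In any case the second has mean absolute value $o(\omega)$ uniformly on $J$, as one sees by splitting $\varepsilon_j^2$ into a bounded part and a part with small mean.

Lemma 1 therefore applies to $\hat M$ with $a_n=\tau+\omega$, or with $a_n=\tau$ under (b). It applies to $M$ with $R_n=0$ and $a_n=\zeta$. We obtain

$$\begin{aligned}\log(\hat h/h_*)&=t_n+\gamma_1(\hat\sigma^2-\sigma^2)+\tau Z_n+\Delta\gamma_6\omega+o_p(a_n)+O_p(\zeta),\\ \log(h_0/h_*)&=t_n^0+O(\zeta).\end{aligned}$$

In particular $g_0/g_*\to1$. Subtract, exponentiate and absorb all $o_p(\tau)$ terms into $Z_n$. This proves (3), (a) and (b) with $\beta_n=\exp(t_n-t_n^0)-1$, which remains to be evaluated.

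### Step 5. The bias

By the mean value theorem,

$$\beta_n=-\frac{(\dot F_n-\dot F_n^0)(t_n^0)}{c_2+o(1)},\qquad F_n-F_n^0=2\langle u^0,u-u^0\rangle+\|u-u^0\|^2. \tag{12}$$

Let $\tilde P$ be the kernel in (5) formed from $L$ and $s$, so that $\int\tilde P=\lambda_s$. Then

$$u^0=\kappa_re^{rt}[m^{(r)}+o(1)],\qquad u-u^0=e^{rt}g^s\,\tilde P_g*P_h*m^{(r+s)}=\kappa_re^{rt}g^s[\lambda_sm^{(r+s)}+o(1)].$$

These remainders, and those below, keep their order when differentiated in $t$, because the $t$-derivatives of $P_h$ and $\tilde P_g$ are bounded in $L^1$. Differentiating $e^{2rt}g^j$ multiplies it by $2r+j\delta$. So (12) gives $\beta_n=\gamma_4g_0^s+o(g_0^s)$.

Under (c), $P$ and $\tilde P$ are symmetric and $\int y^2\tilde P/2=\lambda_{s+2}$. Take two more Taylor terms and use $h=o(g)$. The two square brackets become $m^{(r)}+o(g^2)$ and $\lambda_sm^{(r+s)}+\lambda_{s+2}g^2m^{(r+s+2)}+o(g^2)$. Hence

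$$F_n-F_n^0=\kappa_r^2e^{2rt}\big[2\lambda_sg^s\langle m^{(r)},m^{(r+s)}\rangle+\lambda_s^2g^{2s}\theta_{r+s,r+s}+2\lambda_{s+2}g^{s+2}\theta_{r,r+s+2}+o(g^{s+2})\big].$$

For $\delta=-2r/s$ the product $e^{2rt}g^s$ is constant, so the first term drops out of (12). The next two give $\gamma_5$ and $\gamma_7$. ∎

## 4. SOME SPECIAL CASES

*Case 1 Flat endpoints.* If $p=r$, then under (a), and (b) when $\Delta=0$, the random part of (3) has the form claimed in (2). For instance, $\Delta=0$, $s\ge2r+1$ and $g_0\asymp n^{-2/(4r+2s+1)}$ then give the root $n$ rate.

*Case 2 Generic endpoints.* Let $K=L$ be a smooth, symmetric, compactly supported density, so that $r=s=2$. Take $m(x)=e^x$, $\Delta=1$, $\delta=-2$ and $g_0\asymp n^{-1/9}$. This is the configuration of the simple root $n$ selector in case 4 of [7], and (2) would give a relative error $O_p(n^{-4/9})$. But $p=0$ and $\Gamma_n/n\asymp n^{-2/3}$. By theorem 1, $n^{1/3}(\hat h-h_0)/h_0$ has a nondegenerate normal limit for every $C$. So (2) is false, whatever its constants.

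*Case 3 The second bias term.* In the same example take $g_0\asymp n^{-1/20}$. Then $g_0^{-4}(\hat h-h_0)/h_0\to\gamma_5+\gamma_7$ in probability, with $\gamma_7>0$. Formula (2) gives the limit $\gamma_5$. So the printed remainder $o(g_0^{2s})$ fails even for analytic $m$.

*Case 4 A rough kernel.* The last term of (3) cannot be omitted under A1 alone. Keep $L$ as in case 2, with transform $\phi(x)=\int L(y)\cos(2\pi xy)\,dy$. Take $m(x)=\sin x$, $\Delta=1$, $\delta=0$ and $g=n^{-1/7}$. With $N_k=k!$ and a normalizing constant $C_K$, let $K$ be the $C^1$ density

$$K(y)=C_KL(y)\Big[1+\sum_{k\ge2}k^{-2}N_k^{-1}\cos(2\pi N_ky)\Big].$$

Let $n\to\infty$ along a subsequence with $|nh_*-N_k|\le1$. For $N=nh$ and $|t|\le1/2$, Poisson's formula and the rapid decay of $\phi$ give

$$Q:=N^{-1}\sum_jK(j/N)-1=C_Kk^{-2}N_k^{-1}[\phi(N-N_k)+o(1)].$$

In deriving (7), split off the value at $y=0$ of the factor multiplying $K(y)$. The errors in $b$ and $A_j$ become $Qm(x_i)+O(h/N)$ and $QL_g(x_i-x_j)+O(\eta/(Ng))$. The pilot estimate is consistent, $\int_c^dmm''<0$ and $k^2\eta\to0$. So both remainders in (8) equal

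$$-\mu_n[e^{2t}\phi(N-N_k)+o_p(1)],\qquad 0<\mu_n\asymp k^{-2}n^{-2/5}.$$

Symmetry of $K$ gives $t_n^0=O(h_*^2)$, while $t_n$ and $a_n$ are $O(n^{-2/7})$. By (4), the main terms of (8) at $N=N_k$ exceed their minima by only $O_p(n^{-4/7})=o_p(\mu_n)$. Both minimizers have $t\to0$ in probability, so both must satisfy $N-N_k=O_p(1)$. Thus $(\hat h-h_0)/h_0=O_p(n^{-4/5})$. The sum of the other terms of (3), multiplied by $n^{2/7}$, has a nondegenerate normal limit.

## 5. CONCLUDING REMARKS

Inequality (4) reduces the linearization of the DS bandwidth to first moments at fixed bandwidths, and these are read off from the single kernel $\Phi$. The argument is the same for every $\delta$ and both values of $\Delta$.

For practice, the main correction is the endpoint term. With the sharp cut-off at $c$ and $d$, the normal term in (3) can be of order $n^{-1/2}$ only if $m^{(r)},\dots,m^{(2r-1)}$ vanish at both points.

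Like the theorem in [7], ours is stated for the naive estimator and a nonrandom constant $C$. We make no claim about local polynomial fitting or an estimated pilot constant, and we have not treated main kernels of order one.
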